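# A Direct Proof of the Oren–Luenberger Theorem on Self-Scaling Variable Metric Updates

Claude

*Autonomous unpublished manuscript*

Oren and Luenberger described how a scaled variable metric update with Broyden parameter $\theta\in[0,1]$ moves the eigenvalues of a positive definite inverse Hessian approximation, measured relative to the inverse Hessian of a positive definite quadratic function. A short proof of their full theorem is given. The quadratic forms before and after the update are compared on two hyperplanes, on each of which they differ by a multiple of a square, and a count of dimensions completes the argument. The whole interval of $\theta$ is handled at once, and no interlacing or perturbation theorem is quoted.

Their criterion for self-scaling follows. Its converse, that in dimension at least two the criterion fails for every $\theta\notin[0,1]$, is obtained from an example whose eigenvalues can be read off without calculation.

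## 1. Introduction

A variable metric method minimizes a smooth function on $E^n$ by steps

$$x_{i+1}=x_i-\alpha_iD_ig_i ,$$

in which $g_i$ is the gradient, $\alpha_i$ is a step length, and $D_i$ is an estimate of the inverse Hessian that is revised after each step. For a quadratic function with positive definite Hessian $H$, the quality of the estimate is reflected in the eigenvalues of $R_i=H^{1/2}D_iH^{1/2}$. Of particular interest is the condition number $\kappa(R_i)$, the quotient of the largest eigenvalue by the smallest.

Fletcher [1] studied the convex combinations of the DFP update ($\theta=0$) and the BFGS update ($\theta=1$), and found that they move each eigenvalue of $R_i$ toward unity. Oren and Luenberger [3] added a scale factor $\gamma>0$. Their central result [3, Theorem 4], whose case $\gamma=1$ they attribute to Fletcher, locates every eigenvalue of $R_{i+1}$ among those of $\gamma R_i$ when $\theta\in[0,1]$. From it they derived a criterion for self-scaling [3, Theorem 5]: for these $\theta$, positive definiteness is preserved and the condition number does not grow whenever $1/\gamma$ lies between the extreme eigenvalues of $R_i$. They also showed that this guarantee holds for no other $\theta$.

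The earlier proofs known to us treat the two ends of the interval separately.

(1) The proof in [3] quotes the interlocking theorem for rank-one perturbations and uses it to settle $\theta=0$. It reaches $\theta=1$ through a duality identity for the inverse of the updated matrix, followed by inversion of the inequalities. A further application of the interlocking theorem covers the intermediate values.

(2) The simplest later argument that we know is that of Rodomanov and Nesterov [5, Lemma 2.1]. It reduces to the two endpoints by convexity, and uses a product form for one and an auxiliary lemma for the other. It bounds only the extreme eigenvalues, so it gives the sufficiency half of the criterion but not the full eigenvalue theorem.

In this paper both theorems of [3] are proved using nothing beyond the orthogonal diagonalization of a symmetric matrix. The endpoints play no special role, and no matrix is inverted. The observation that makes this possible is the pair of identities (6) and (7) below. The count of dimensions applied to them is the classical device behind the theorems of Cauchy, Weyl and Courant–Fischer, as presented by Parlett [4] and by Ikebe, Inagaki and Miyamoto [2]. The theorems themselves belong to [1] and [3]; what is offered here is the proof.

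## 2. The Updating Formula

We consider a single update and drop the iteration index. A prime denotes transposition, and positive definite matrices are understood to be symmetric. Let $H$ and $D$ be positive definite $n\times n$ matrices, let $p\ne0$, and put $q=Hp$. For $\gamma>0$ and real $\theta$, the update of [3] is

$$\bar D=\gamma\Big(D-\frac{Dqq'D}{q'Dq}+\theta vv'\Big)+\frac{pp'}{p'q},\qquad v=(q'Dq)^{1/2}\Big(\frac{p}{p'q}-\frac{Dq}{q'Dq}\Big). \tag{1}$$

We assume $n\ge2$, since for $n=1$ the formula gives $\bar D=H^{-1}$ whatever the parameters.

As in [1] and [3], set $R=H^{1/2}DH^{1/2}$, $\bar R=H^{1/2}\bar DH^{1/2}$ and $z=H^{1/2}p$. Then $H^{1/2}Dq=Rz$, $q'Dq=z'Rz$ and $p'q=z'z$, so (1) becomes

$$\bar R=\gamma C+\frac{zz'}{z'z}, \tag{2}$$

where

$$C=R-\frac{Rzz'R}{z'Rz}+\theta uu',\qquad u=(z'Rz)^{1/2}\Big(\frac{z}{z'z}-\frac{Rz}{z'Rz}\Big). \tag{3}$$

For any given $H$, every positive definite $R$ and every $z\neq0$ arise from a suitable $D$ and $p$.

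Let $e_1,\dots,e_n$ be orthonormal eigenvectors of $R$, with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. Since $u'z=0$, we have

$$Cz=0. \tag{4}$$

The symmetric matrix $C$ therefore has orthonormal eigenvectors $f_1,\dots,f_{n-1}$ orthogonal to $z$. Denote their eigenvalues by $\eta_1\le\dots\le\eta_{n-1}$; nothing is yet assumed about their signs. By (2), the vectors $z,f_1,\dots,f_{n-1}$ are also eigenvectors of $\bar R$, and the eigenvalues of $\bar R$ are

$$1,\ \gamma\eta_1,\ \dots,\ \gamma\eta_{n-1}. \tag{5}$$

## 3. Eigenvalue Structure of the Update

It remains to locate the numbers $\eta_k$.

**THEOREM 1.** *Let $R$ be positive definite, $z\ne0$ and $\theta\in[0,1]$. Then*

$$\lambda_k\le\eta_k\le\lambda_{k+1}\qquad\text{for }k=1,\dots,n-1 .$$

**PROOF.** If $x\perp z$, then $(u'x)^2=(z'Rx)^2/z'Rz$. If $y\perp Rz$, then the second term of $C$ annihilates $y$. Hence (3) gives

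$$x'Cx=x'Rx-(1-\theta)(u'x)^2\le x'Rx\qquad\text{for }x\perp z, \tag{6}$$

$$y'Cy=y'Ry+\theta\,(u'y)^2\ge y'Ry\qquad\text{for }y\perp Rz. \tag{7}$$

A subspace of dimension $k+1$ contains a unit vector orthogonal to any $k$ prescribed vectors. Choose a unit vector $x\in\operatorname{span}(e_1,\dots,e_{k+1})$ orthogonal to $z,f_1,\dots,f_{k-1}$. Then $x\in\operatorname{span}(f_k,\dots,f_{n-1})$, and by (6)

$$\eta_k\le x'Cx\le x'Rx\le\lambda_{k+1}.$$

Choose a unit vector $y\in\operatorname{span}(z,f_1,\dots,f_k)$ orthogonal to $Rz,e_1,\dots,e_{k-1}$. Then $y\in\operatorname{span}(e_k,\dots,e_n)$, and by (7) and (4)

$$\lambda_k\le y'Ry\le y'Cy\le\max(0,\eta_k).$$

As $\lambda_k>0$, the maximum is $\eta_k$. ∎

The two endpoint cases are familiar facts of matrix theory. In an orthonormal basis containing $z/(z'z)^{1/2}$, the nonzero block of $C$ is a principal submatrix of $R$ when $\theta=1$ and a Schur complement when $\theta=0$. Theorem 1 then reduces to Cauchy's interlace theorem and to its analogue for Schur complements (see Smith [6]), respectively. Neither was used above.

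The statement in [3] is obtained by putting the list (5) in increasing order.

**COROLLARY 1** ([3, Theorem 4]). *Let $R$ be positive definite, $z\ne0$, $\theta\in[0,1]$ and $\gamma>0$, and let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $\bar R$.*

*(a) If $\gamma\lambda_1\ge1$, then $\mu_1=1$ and $1\le\gamma\lambda_{k-1}\le\mu_k\le\gamma\lambda_k$ for $2\le k\le n$.*

*(b) If $\gamma\lambda_n\le1$, then $\mu_n=1$ and $\gamma\lambda_k\le\mu_k\le\gamma\lambda_{k+1}\le1$ for $1\le k\le n-1$.*

*(c) If $\gamma\lambda_J\le1\le\gamma\lambda_{J+1}$, then $1\in\{\mu_J,\mu_{J+1}\}$ and*

$$\gamma\lambda_1\le\mu_1\le\gamma\lambda_2\le\dots\le\gamma\lambda_J\le\mu_J\le1\le\mu_{J+1}\le\gamma\lambda_{J+1}\le\dots\le\mu_n\le\gamma\lambda_n .$$

**PROOF.** By Theorem 1, $\gamma\eta_k\in[\gamma\lambda_k,\gamma\lambda_{k+1}]$ for each $k$. In case (a) the entry $1$ of (5) comes first, so $\mu_k=\gamma\eta_{k-1}$ for $k\geq 2$. In case (b) it comes last, so $\mu_k=\gamma\eta_k$ for $k\le n-1$. In case (c) it shares the interval $[\gamma\lambda_J,\gamma\lambda_{J+1}]$ with $\gamma\eta_J$. These two numbers then occupy places $J$ and $J+1$, while $\mu_k=\gamma\eta_k$ for $k<J$ and $\mu_k=\gamma\eta_{k-1}$ for $k>J+1$. ∎

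In every case $\mu_k$ lies between $\gamma\lambda_k$ and $1$. For $\gamma=1$ this is Fletcher's monotonicity property.

## 4. Conditions for Self-Scaling

We now derive the criterion for the choice of $\gamma$, together with the fact that it requires $\theta\in[0,1]$. For the latter, [3] adapts an example of Fletcher [1]. We use instead a rank-one modification of the identity, which makes the eigenvalues before and after the update evident.

**THEOREM 2** ([3, Theorem 5]). *Fix $n\ge2$, a positive definite $n\times n$ matrix $H$, and a real number $\theta$. The following are equivalent.*

*(i) $\theta\in[0,1]$.*

*(ii) For every positive definite $D$, every $p\ne0$ with $q=Hp$, and every $\gamma$ satisfying*

$$\lambda_1\le1/\gamma\le\lambda_n , \tag{8}$$

*the matrix $\bar D$ is positive definite and $\kappa(\bar R)\le\kappa(R)$.*

**PROOF.** The matrices $\bar D$ and $\bar R$ are congruent, so one is positive definite exactly when the other is.

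Assume (i). By Theorem 1 and (8), all the numbers (5) lie in $[\gamma\lambda_1,\gamma\lambda_n]$. This gives (ii).

Now let $\theta\notin[0,1]$. For real $s$ and $t$ take

$$R=I+aa',\qquad a=(s,t,0,\dots,0)',\qquad z=(0,1,0,\dots,0)',\qquad\gamma=1 .$$

Here $\lambda_1=1$ and $\lambda_n=\kappa(R)=1+s^2+t^2$, so (8) holds. Let $x\perp z$ have first coordinate $\xi$. Then $x'Rx=x'x+s^2\xi^2$ and $(u'x)^2=s^2t^2\xi^2/(1+t^2)$. The equality in (6), which is valid for every real $\theta$, yields

$$x'Cx=x'x+\rho s^2\xi^2,\qquad\text{where }\ \rho=\frac{1+\theta t^2}{1+t^2}.$$

In view of (2) and (4), this means that

$$\bar R=\operatorname{diag}(1+\rho s^2,\,1,\dots,1).$$

If $\theta<0$, take $t$ so large that $\rho<0$, and then $s$ so large that $1+\rho s^2<0$. Positive definiteness is lost. If $\theta>1$, take $t=1$, so that $\rho>1$. For large $s$ we then have $\kappa(\bar R)=1+\rho s^2>2+s^2=\kappa(R)$. In both cases (ii) fails. ∎

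If only the extreme eigenvalues are wanted, as in [5] and in the implication from (i) to (ii), even the count of dimensions can be omitted. Given a unit vector $x\perp z$, put $y=x-(z'Rx/z'Rz)\,z$. Then $y\perp Rz$ and $y'y\ge1$, so for $\theta\in[0,1]$ the relations (7), (4) and (6) give

$$\lambda_1\le y'Ry\le y'Cy=x'Cx\le x'Rx\le\lambda_n .$$

## 5. Conclusion

For a positive definite quadratic function, the eigenvalue structure of the scaled update rests on two comparisons of quadratic forms. The condition $\theta\le1$ keeps $C$ below $R$ on the hyperplane orthogonal to $z$, and this yields all the upper bounds. The condition $\theta\ge0$ keeps $C$ above $R$ on the hyperplane orthogonal to $Rz$, and this yields all the lower bounds. These comparisons take the place of the interlocking theorem, the duality between DFP and BFGS, and the interpolation in $\theta$ used in the original proof.
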